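\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\KK}{\mathbb K}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hs}{\mathcal H^s}
\newcommand{\Ls}{\mathcal L^s}
\newcommand{\cost}{\mathcal C}
\newcommand{\SC}{\mathcal{SC}^s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
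\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal Margin Capacity of Scattering Networks\\ on Low-Dimensional Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to leading order as $\gamma\to0$, how many randomly labeled signals a scattering network can separate with margin $\gamma$. The networks use the modulus nonlinearity and a single Parseval frame, which is optimized together with the depth and the amount of zero-padding. On a rectifiable set $E$ of dimension $s\ge3$, under normalization and regularity conditions, the optimum is $c_s\,\Hs(E)^{2/(s+2)}\gamma^{-2s/(s+2)}$, and no nonexpansive feature extractor of any architecture has a larger constant. The proof rests on a description of the kernels that frame design can produce. On nonnegative unit-norm signals, their limits are exactly the shift-invariant, completely positive kernels with unit diagonal that dominate the inner product pointwise. It also follows that any two classes can be separated with margin arbitrarily close to half the distance between their orbits, times $1$, $\sqrt{1-2/\pi}$, or $\sqrt{1-\pi/4}$ for nonnegative, real, or complex signals, respectively. All three factors are sharp.
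\end{abstract}

\section{Introduction}
Scattering networks \cite{mallat,wb} compute features by alternating convolutions with a pointwise nonlinearity. They have no biases and never combine different channels. Once the nonlinearity is fixed, they can be adapted to a dataset only through their filters. H\"aberle and B\"olcskei \cite{hb-low}, building on \cite{hb-scat,hb-count}, asked which filters are best for data on a rectifiable set, with Cover's separation capacity \cite{cover} as the figure of merit. For monomial nonlinearities they obtained upper and lower bounds, and from these a criterion on spectral supports and a criterion on conditioning.

Cover's capacity is twice the dimension of a linear span, so it counts an arbitrarily weak feature as fully as a strong one. Scattering networks, however, were introduced for their stability. In this paper we therefore pose the design problem with a margin, in the spirit of Gardner \cite{gardner}, and for Mallat's choice of the modulus and a Parseval frame. Such networks are nonexpansive, so that a dichotomy realized with margin $\gamma$ survives all input perturbations of norm less than $\gamma$. We ask how large the capacity can be made, how the optimum depends on the data, and how much is lost in comparison with unrestricted nonexpansive feature extractors. For registered real unit-norm signals on a rectifiable set $E$ of dimension $s\ge 3$ and bounded density, the answer (Theorem~\ref{thm:main}) is
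\begin{equation}\label{eq:intro}
\sup_{\Phi\text{ scattering}}\SC_\gamma(\Phi)\;\sim\;\sup_{\Theta\text{ nonexpansive}}\SC_\gamma(\Theta)\;\sim\;c_s\,\Hs(E)^{\frac{2}{s+2}}\,\gamma^{-\frac{2s}{s+2}},\qquad\gamma\to0,
\end{equation}
where $\SC_\gamma$ is the capacity at margin $\gamma$ and $c_s$ depends on $s$ alone. To leading order the scattering architecture loses nothing, and the optimum depends on the data only through their dimension and volume.

The proof has two parts. The first establishes the second equivalence in \eqref{eq:intro} and does not involve networks (Theorem~\ref{thm:law}). The second identifies kernels that scattering networks can approximate (Theorem~\ref{thm:real}). For nonnegative signals, the conditions are necessary and sufficient (Corollary~\ref{cor:char}). The second part also yields the sharp margin guarantee for two given classes (Theorem~\ref{thm:two}).

The earlier results closest to the second part concern fully connected networks with biases and with weight matrices of norm at most one. Their density among nonexpansive maps in the Euclidean norm, left open in \cite{alg}, was proved recently by Goujon \cite{goujon} and by Murari, Furuya, and Sch\"onlieb \cite{mfs}. Those networks use arbitrary affine maps between layers. Scattering networks do not have these, and they are in fact subject to two further constraints, namely complete positivity and a loss in the first modulus. The constants describing this loss are the optimal condition numbers of phase retrieval found by Xia, Xu, and Xu \cite{xxx}. Here we show that all subsequent layers can be made lossless. Our construction uses chirps with prescribed envelope and spectrum, a classical tool in radar \cite{fowle}. The passage from cubes to rectifiable sets in the first part follows the pattern of subadditive Euclidean functionals \cite{yukich} and of minimal Riesz energies \cite{hs}.

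Our results concern the limits of the architecture. We do not bound the depth or the zero-padding, both of which are very large in the construction. The constant $c_s$ is given by a variational formula, which we do not evaluate.

Section~\ref{sec:general} treats general feature extractors on rectifiable sets. Section~\ref{sec:scat} turns to scattering networks and considers their kernels, then two given classes, and finally rectifiable sets. Appendix~\ref{app} contains a finite-dimensional lemma needed for the kernels.

\paragraph{Notation.} We use $\Ls$ and $\Hs$ for Lebesgue and Hausdorff measure, $\mu\llcorner A$ for a restriction, $\pi_\sharp\mu$ for a pushforward, and $\|\mu\|_{\mathrm{TV}}$ for the total variation norm. Feature extractors take values in separable Hilbert spaces, which are regarded as real when margins are computed. A map is \emph{nonexpansive} if it is $1$-Lipschitz. We set $\R_+=[0,\infty)$, $\T=\R/\Z\simeq[-\frac12,\frac12)$, and $(\tau_af)(t)=f(t-a)$. The phase of $z\in\C$ is $\ph z=z/|z|$, with $\ph0=1$.

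\section{Margin capacity computations on rectifiable sets}\label{sec:general}
In this section we optimize over all nonexpansive feature extractors. We define a constant through a problem on cubes and show that it governs every rectifiable set of bounded density.

A \emph{labeled set} $F$ consists of points $f$ with labels $y_f\in\{\pm1\}$. Its \emph{margin} under a feature extractor $\Theta$ is
\begin{equation}\label{eq:margin}
\gamma_\Theta(F)\coloneqq\sup_{\|w\|\le1}\,\inf_{f\in F}\,y_f\ip{w}{\Theta(f)}=\dist\bigl(0,\operatorname{conv}\{y_f\Theta(f)\colon f\in F\}\bigr),
\end{equation}
where the equality follows by projecting the origin onto the closed convex hull. We call $w$ \emph{feasible} if $y_f\ip{w}{\Theta(f)}\ge1$ for all $f\in F$. The \emph{cost} $\cost_\Theta(F)\coloneqq\gamma_\Theta(F)^{-2}\in[0,\infty]$ is the least value of $\|w\|^2$ among feasible vectors. It is nondecreasing in $F$, and $\cost_\Theta(\emptyset)=0$.

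\begin{definition}[Margin capacity]
Let $0<\Hs(E)<\infty$. Let $F_N$ consist of $N$ independent points with law $(\Hs\llcorner E)/\Hs(E)$ and independent uniform labels. The \emph{capacity of $\Theta$ at margin $\gamma>0$} is
\[
\SC_\gamma(\Theta)\coloneqq\sup\bigl\{N\ge0\colon \PP(\gamma_\Theta(F_N)\ge\gamma)\ge\tfrac12\bigr\}.
\]
\end{definition}

When this quantity is maximized, $\Theta$ may depend on $E$ and $\gamma$, but not on the sample or its labels.

\begin{assumption}\label{ass}
The set $E\subset\R^m$ is compact and countably $\Hs$-rectifiable for an integer $s\ge3$, with $V\coloneqq\Hs(E)>0$. There is a constant $C_E$ such that $\Hs(E\cap B(f,r))\le C_Er^s$ for all $f\in E$ and $r>0$.
\end{assumption}

Finite unions of bi-Lipschitz images of $s$-dimensional cubes satisfy this assumption. Examples are compact $C^1$ submanifolds and normalized sparse-signal models.

We write $\Pi(\mu)$ for a Poisson process of intensity $\mu$ with independent uniform labels. By sharing the points of intensity $\min\{\mu,\mu'\}$, one can couple two such processes so that
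\begin{equation}\label{eq:coupling}
\PP\bigl(\Pi(\mu)\ne\Pi(\mu')\bigr)\le\|\mu-\mu'\|_{\mathrm{TV}}.
\end{equation}
With $\Pi^R\coloneqq\Pi(\Ls\llcorner[0,R]^s)$, define
\begin{equation}\label{eq:bs}
\beta(R,B)\coloneqq\inf_\Theta\,\EE\min\bigl\{R^{-s}\cost_\Theta(\Pi^R),B\bigr\},\qquad b_s\coloneqq\sup_{R,B>0}\beta(R,B),\qquad c_s\coloneqq b_s^{-\frac{s}{s+2}},
\end{equation}
where $\Theta$ ranges over the nonexpansive maps on $[0,R]^s$. The first lemma provides a way to classify a small fraction of the points at small cost.

\begin{lemma}[Pointwise corrections]\label{L:tents}
There is a bounded nonexpansive map $\Theta^\circ$ on $\R^m$ with the following property. Let $\mu$ be a finite measure with $\mu(B(x,r))\le Cr^s$ for all $x\in\operatorname{supp}\mu$ and $r>0$, where $s\ge3$. Let $F'$ be a random subset of $F=\Pi(\mu)$. Then there is a vector $w^\circ$ such that $\ip{w^\circ}{\Theta^\circ(f)}$ equals $y_f$ on $F'$ and $0$ on $F\setminus F'$, and
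\[
\EE\|w^\circ\|^2\le C'\,\mu(\R^m)^{10/11}\,(\EE|F'|)^{1/11},
\]
where $C'$ depends only on $m$ and $C$.
\end{lemma}
\begin{proof}
For $j\ge0$ and $z\in2^{-j}m^{-1/2}\Z^m$, let $u_{j,z}(x)=\max\{2^{-j}-\|x-z\|,0\}$. For each $j$, the overlap of the supports is bounded in terms of $m$. Hence $\Theta^\circ=c\,(2^{-j/4}u_{j,z})_{j,z}$ is bounded and nonexpansive for some $c=c(m)>0$.

Let $d_f=\min\{1,\dist(f,F\setminus\{f\})\}$. Choose $j$ with $d_f/4<2^{-j}\le d_f/2$ and $z$ with $\|f-z\|\le2^{-j-1}$. Then $u_{j,z}(f)\ge2^{-j-1}$, and $u_{j,z}$ vanishes at all other points of $F$. Using one such coordinate for each $f\in F'$ gives $\|w^\circ\|^2\le C_m\sum_{f\in F'}d_f^{-5/2}$. By Mecke's formula \cite[Theorem~4.1]{lp}, the expected number of $f\in F$ with $d_f<r\le1$ is at most $Cr^s\mu(\R^m)$. As $s\ge3$, it follows that $\EE\sum_{f\in F}d_f^{-11/4}\le C''\mu(\R^m)$. H\"older's inequality with exponents $11/10$ and $11$ gives the claim.
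\end{proof}

Taking $m=s$ and $F'=F=\Pi^R$ shows that $b_s<\infty$. Two points of opposite labels in $[0,R]^s$ force a cost of at least $4/(sR^2)$, so that $b_s>0$.

To patch local feature extractors together, we need them to have small amplitude. This is achieved by damping the leading eigenspaces of their second-moment operator.

\begin{lemma}[Small amplitude]\label{L:small}
For every $\eta\in(0,1)$ there are $R\ge1$, $B>0$, a nonexpansive map $\Theta^\square$ on $[0,R]^s$ with $\sup\|\Theta^\square\|\le\eta R$, and a measurable collection $\mathcal G$ of labeled sets such that $\cost_{\Theta^\square}\le BR^s$ on $\mathcal G$ and
\[
\PP(\Pi^R\notin\mathcal G)\le\eta,\qquad \EE\bigl[\cost_{\Theta^\square}(\Pi^R)\,\mathbf 1_{\{\Pi^R\in\mathcal G\}}\bigr]\le(b_s+\eta)R^s.
\]
\end{lemma}
\begin{proof}
Set $B=4(b_s+1)/\eta$, $\eta'=\eta/\sqrt{s+2}$, and $\lambda=(\eta')^{s+2}/(4(2\sqrt s)^s)$. Choose $n\in\mathbb N$ with
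\[
\varrho\coloneqq1+\frac{s(1+1/\lambda)}{(n\eta')^2}\le\frac{b_s+\eta}{b_s+\eta/2}\le 2.
\]
Divide $[0,R]^s$ into $n^s$ congruent subcubes. Take $R\ge1$ so large that, with probability at least $1-\eta/2$, each subcube contains points of $\Pi^R$ with both labels. Choose a nonexpansive $\Theta$ with $\EE\min\{R^{-s}\cost_\Theta(\Pi^R),B/2\}\le b_s+\eta/2$. Let $\mathcal G$ consist of the labeled sets that have both labels in each subcube and satisfy $\cost_\Theta\le BR^s/2$. Markov's inequality gives $\PP(\Pi^R\notin\mathcal G)\le\eta$.

Let $\Theta_0$ be $\Theta$ minus its mean over the cube, and let $\Sigma=R^{-s}\int\Theta_0\otimes\Theta_0\,\mathrm dx$. Denote by $P$ the spectral projection of $\Sigma$ for the eigenvalues exceeding $\lambda R^2$. The map
\[
\Theta^\square\coloneqq(P^\perp\Theta_0+\eta'P\Theta_0)\oplus\eta'R
\]
is nonexpansive. Fix $x$, suppose that $a=\|P^\perp\Theta_0(x)\|>0$, and put $u=P^\perp\Theta_0(x)/a$. Since $a\le\sqrt sR$, there is a cube of side $a/(2\sqrt s)$ in $[0,R]^s$ that contains $x$. On it we have $\ip{u}{\Theta_0}\ge a/2$. Therefore
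\[
\lambda R^2\ge\ip{u}{\Sigma u}\ge\frac{a^2}{4}\Bigl(\frac{a}{2\sqrt sR}\Bigr)^s,
\]
which means $a\le\eta'R$. It follows that $\|\Theta^\square(x)\|^2\le(s+2)(\eta'R)^2=(\eta R)^2$.

Now let $F\in\mathcal G$ and let $w$ be feasible for $\Theta$ and $F$. The function $h=\ip{w}{\Theta}$ is $\|w\|$-Lipschitz and changes sign in every subcube, so $|h|\le\sqrt sR\|w\|/n$. Its mean $\bar h$ obeys the same bound, and its variance satisfies
\[
\lambda R^2\|Pw\|^2\le\ip{w}{\Sigma w}\le sR^2\|w\|^2/n^2.
\]
The vector $w'=(P^\perp w+Pw/\eta')\oplus\bar h/(\eta'R)$ thus has $\ip{w'}{\Theta^\square}=h$ and $\|w'\|^2\le\varrho\|w\|^2$. Hence $\cost_{\Theta^\square}\le\varrho\,\cost_\Theta$ on $\mathcal G$, which gives the remaining assertions.
\end{proof}

\paragraph{Charts.} We dilate $E$ so that the sample has unit intensity. Put $E_\nu=\nu^{1/s}E$ and $\Pi_\nu=\Pi(\Hs\llcorner E_\nu)$. For each $t>1$, the set $E$ is, up to an $\Hs$-null set, a countable disjoint union of images of compact sets $D_j\subset\R^s$ under $t$-bi-Lipschitz maps $\psi_j$ \cite[3.2.18]{federer}. We keep finitely many of these charts. Choose disjoint open sets $O_j\supset\psi_j(D_j)$ and Lipschitz functions $\zeta_j\colon\R^m\to[0,1]$ that equal $1$ on $\psi_j(D_j)$ and vanish outside $O_j$. By Kirszbraun's theorem, $\psi_j^{-1}$ has a $t$-Lipschitz extension $\pi_j\colon\R^m\to\R^s$.

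We dilate all these objects by $\nu^{1/s}$ and keep their names. Then $\psi_j$ and $\pi_j$ retain their Lipschitz constants, while that of $\zeta_j$ tends to zero. Given $R$, let $D_j^+$ be the closed $\sqrt sR$-neighborhood of $D_j$. Compactness gives $\Ls(D_j^+\setminus D_j)=o(\nu)$. Moreover, $(\pi_j)_\sharp(\Hs\llcorner\psi_j(D_j))$ has a density between $t^{-s}$ and $t^s$ on $D_j$. Hence, for every $\delta>0$, we can choose $t\le1+\delta$ and the charts so that, for all large $\nu$,
\begin{gather}
\Hs\Bigl(E_\nu\setminus\bigcup_j\psi_j(D_j)\Bigr)\le\delta\nu,\qquad (V-\delta)\nu\le\sum_j\Ls(D_j)\le\sum_j\Ls(D_j^+)\le(V+\delta)\nu,\label{eq:chart1}\\
\sum_j\bigl\|(\pi_j)_\sharp(\Hs\llcorner A_j)-\Ls\llcorner D_j^+\bigr\|_{\mathrm{TV}}\le\delta\nu,\label{eq:chart2}
\end{gather}
where \eqref{eq:chart2} holds both for $A_j=\psi_j(D_j)$ and for $A_j=E_\nu\cap O_j$.

\begin{proposition}[Lower bound on the cost]\label{P:lower}
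Under Assumption~\ref{ass}, for $0<b<b_s$, we have $\PP(\cost_\Theta(\Pi_\nu)\le bV\nu)\to0$ as $\nu\to\infty$, uniformly over all nonexpansive $\Theta$ on $E_\nu$.
\end{proposition}
\begin{proof}
Fix $R,B$ and $b',b''$ with $b<b'<b''<\beta(R,B)$. Tile $\R^s$ by half-open cubes of side $R$. Let $i=(j,Q)$ range over the $O(\nu)$ pairs for which the tile $Q$ meets $D_j$, and set
\[
F_i=\Pi_\nu\cap\psi_j(D_j\cap Q),\qquad a_i=\min\{\cost_\Theta(F_i),BR^s\},\qquad S=\sum_ia_i.
\]
The map $t^{-1}\Theta\circ\psi_j$ has a nonexpansive extension to $\R^s$. By \eqref{eq:coupling}--\eqref{eq:chart2},
\[
\EE S\ge t^{-2}\beta(R,B)(V-\delta)\nu-BR^s\delta\nu\ge b''V\nu,
\]
provided that $\delta$ is small. The $a_i$ are independent and bounded, so $S\ge b'V\nu$ with probability $1-O(1/\nu)$.

Let $z_i$ be the point of least norm in $\operatorname{conv}\{y_f\Theta(f)\colon f\in F_i\}$ and put $v_i=a_iz_i$, with $v_i=0$ if $F_i=\emptyset$. By \eqref{eq:margin}, $\|v_i\|^2\le a_i$. Every feasible $w$ satisfies $\ip{w}{v_i}\ge a_i$.

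Now multiply all labels in $F_i$ by a sign $\epsilon_i$, the signs being independent and uniform. This preserves the law of $\Pi_\nu$, leaves $a_i$ unchanged, and replaces $v_i$ by $\epsilon_iv_i$. Write $\clip$ for truncation to $[-BR^s,BR^s]$. If the relabeled process has cost at most $bV\nu$, then
\[
S\le Z\coloneqq\sup_{\|w\|^2\le bV\nu}\ \sum_i\epsilon_i\clip\ip{w}{v_i}.
\]
Condition on everything except the signs. The contraction principle \cite[Theorem~11.6]{blm} allows us to drop the truncation in expectation, so that
\[
\EE Z\le\sqrt{bV\nu}\;\EE\Bigl\|\sum_i\epsilon_iv_i\Bigr\|\le\sqrt{bV\nu S}.
\]
Changing one sign changes $Z$ by at most $2BR^s$, whence $\operatorname{Var}Z=O(\nu)$ by the Efron--Stein inequality. If $S\ge b'V\nu$, then $S-\EE Z\ge(b'-\sqrt{bb'})V\nu$, and Chebyshev's inequality gives $\PP(Z\ge S)=O(1/\nu)$. None of the implied constants depends on $\Theta$.
\end{proof}

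\begin{proposition}[Upper bound on the cost]\label{P:upper}
Under Assumption~\ref{ass}, for $b>b_s$, there are nonexpansive maps $\Theta_\nu$ on $E_\nu$, bounded uniformly in $\nu$, such that $\PP(\cost_{\Theta_\nu}(\Pi_\nu)\le bV\nu)\ge3/4$ for all large $\nu$.
\end{proposition}
\begin{proof}
We choose $\eps<1/5$, $\eta$, and $\delta$ in this order, each sufficiently small. Lemma~\ref{L:small} is applied with $\eta$, so that $\delta$ may depend on $R$ and $B$. Constants $C$ depend only on $E$.

\emph{The feature extractor.} Tile $\R^s$ by cubes $Q$ of side $(1-2\eps)R$, and let $Q^+$ be the concentric closed cube of side $R$. Every point lies in at most $2^s$ of the $Q^+$. Products of one-dimensional sine and cosine transitions give functions $\phi_Q\ge0$, supported in $Q^+$, such that $\sum_Q\phi_Q^2=1$ and $x\mapsto(\phi_Q(x))_Q\in\ell^2$ is $\sqrt s/(\eps R)$-Lipschitz. Let $\Theta_Q$ be the translate of $\Theta^\square$ to $Q^+$, composed with the nearest-point projection onto $Q^+$. The map $\Xi=(\phi_Q\Theta_Q)_Q$ satisfies $\|\Xi\|\le\eta R$ and
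\[
\|\Xi(x)-\Xi(x')\|\le\|x-x'\|+\eta R\,\frac{\sqrt s}{\eps R}\|x-x'\|\le(1+\eps)\|x-x'\|.
\]
Since $\sum_j\zeta_j^2\le1$, the same estimate shows that $\Theta'=(\zeta_j\,\Xi\circ\pi_j)_j$ has Lipschitz constant at most $(1+\eps)t+o(1)$. Thus
\[
\Theta_\nu\coloneqq(1+4\eps)^{-1}(\Theta'\oplus\eps\Theta^\circ)
\]
is uniformly bounded, and nonexpansive for large $\nu$.

\emph{The main part of the classifier.} Consider the pairs $(j,Q)$ for which $Q^+$ meets $D_j$. By \eqref{eq:chart1}, there are at most $(V+\delta)\nu/((1-2\eps)R)^s$ of them. Call such a pair \emph{good} if $\pi_j(\Pi_\nu\cap O_j)\cap Q^+$, translated to $[0,R]^s$, belongs to $\mathcal G$, and \emph{bad} otherwise. For a good pair, let $w_{j,Q}$ be the shortest vector that is feasible for this labeled set and $\Theta_Q$. Let $w$ have these blocks, with all other blocks zero. Lemma~\ref{L:small}, \eqref{eq:coupling}, and \eqref{eq:chart2} give
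\[
\EE\|w\|^2\le\frac{(b_s+\eta)(V+\delta)\nu}{(1-2\eps)^s}+2^sBR^s\delta\nu\le(b_s+C\eps)V\nu,\qquad\sum_{(j,Q)}\PP\bigl((j,Q)\text{ is bad}\bigr)\le\frac{C\eta\nu}{R^{s}}.
\]
The variables $\|w_{j,Q}\|^2$ are bounded, and each is independent of all but $3^s$ of the others. Hence $\operatorname{Var}\|w\|^2=O(\nu)$.

\emph{The correction.} Every $f\in\Pi_\nu$ satisfies
\[
y_f\ip{w}{\Theta'(f)}\ge\sum_{(j,Q)\text{ good}}\zeta_j(f)\,\phi_Q(\pi_j(f))\ge0.
\]
As $\sum_Q\phi_Q\ge1$, the sum is at least $1$ whenever $f\in\psi_j(D_j)$ and all pairs $(j,Q)$ with $\pi_j(f)\in Q^+$ are good. Let $F'$ be the set of the remaining points. The number of points in $\psi_j(D_j\cap Q^+)$ has second moment at most $CR^{2s}$. By \eqref{eq:chart1} and the Cauchy--Schwarz inequality,
\[
\EE|F'|\le\delta\nu+(C\nu R^s)^{1/2}(C\eta\nu R^{-s})^{1/2}\le C\sqrt\eta\,\nu.
\]
Lemma~\ref{L:tents} yields $w^\circ$ with $\EE\|w^\circ\|^2\le C\eta^{1/22}\nu\le\eps^4\nu$. Thus $\|w^\circ/\eps\|^2\le\eps\nu$ with probability at least $1-\eps$. The vector $(1+4\eps)(w\oplus w^\circ/\eps)$ is feasible for $\Theta_\nu$ and $\Pi_\nu$. With probability at least $1-\eps-o(1)$, its squared norm is at most $(b_s+C\eps)V\nu\le bV\nu$.
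\end{proof}

\begin{theorem}[Optimal capacity of nonexpansive feature extractors]\label{thm:law}
Let $E$ satisfy Assumption~\ref{ass} and set $N(\gamma)\coloneqq c_sV^{2/(s+2)}\gamma^{-2s/(s+2)}$. Then
\[
\lim_{\gamma\to0}\ \frac{1}{N(\gamma)}\sup_{\Theta\text{ nonexpansive}}\SC_\gamma(\Theta)=1.
\]
Moreover, for every $\theta\in(0,1)$ there are nonexpansive maps $\Theta^\gamma$ with $\sup_E\|\Theta^\gamma\|\to0$ as $\gamma\to0$ and $\SC_\gamma(\Theta^\gamma)\ge\theta N(\gamma)$ for all small $\gamma$.
\end{theorem}
\begin{proof}
Fix $\alpha>0$ and put $\nu=\alpha N(\gamma)/V$. Nonexpansive maps $\Theta$ on $E$ correspond to nonexpansive maps $\Theta_\nu=\nu^{1/s}\Theta(\nu^{-1/s}\,\cdot\,)$ on $E_\nu$. The labeled set $\nu^{-1/s}\Pi_\nu$ has margin at least $\gamma$ under $\Theta$ if and only if
\[
\cost_{\Theta_\nu}(\Pi_\nu)\le\gamma^{-2}\nu^{-2/s}=\alpha^{-1-2/s}\,b_sV\nu.
\]
For $\alpha>1$, Proposition~\ref{P:lower} shows that the probability of this event tends to zero uniformly in $\Theta$. For $\alpha<1$, Proposition~\ref{P:upper} provides maps with $\sup_E\|\Theta\|=O(\nu^{-1/s})$ for which it is at least $3/4$. The set $\nu^{-1/s}\Pi_\nu$ has the law of $F_N$ with an independent Poisson number $N$ of points, and $N/N(\gamma)\to\alpha$ in probability. Since the margin is nonincreasing in the sample, both assertions follow.
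\end{proof}

\section{Application: Margin capacity of scattering networks}\label{sec:scat}
\subsection{Scattering network theory}
Let $G=\Z$ or $G=\Z/M\Z$. By a \emph{frame} we mean a finite family $\{\chi\}\cup\{g_\lambda\}_{\lambda\in\Lambda}\subset\ell^1(G)$ in which $\chi$ is an averaging filter, i.e., $\chi\ge0$ and $\sum_t\chi(t)=1$, and
\begin{equation}\label{eq:parseval}
|\widehat\chi|^2+\sum_{\lambda\in\Lambda}|\widehat{g_\lambda}|^2=1.
\end{equation}
One layer maps a family of signals $u=(u_q)_q$ to $Uu=(|u_q*g_\lambda|)_{q,\lambda}$. The \emph{scattering network} of depth $n_{\mathrm d}\le\infty$ is
\[
\Phi(f)=\bigl((U^nf)*\chi\bigr)_{0\le n\le n_{\mathrm d}}.
\]
By \eqref{eq:parseval}, both $U$ and $\Phi$ are nonexpansive, and $\|\Phi(f)\|\le\|f\|$. Since $\|u*\chi\|\ge\|\chi\|_\infty\|u\|$ for $u\ge0$, the norms $\|U^nf\|$ decay geometrically. Hence $\|\Phi(f)\|=\|f\|$ at infinite depth. A vector in $\C^m$ is regarded as a signal supported on $\{0,\dots,m-1\}$, either in $\Z$ or in $\Z/M\Z$ with $M\ge m$.

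The \emph{kernel} of a feature extractor $\Theta$ is $K_\Theta(f,h)=\Re\ip{\Theta(f)}{\Theta(h)}$. By \eqref{eq:margin}, $\gamma_\Theta(F)^2$ is the infimum of $\sum_{f,h}\alpha_f\alpha_hy_fy_hK_\Theta(f,h)$ over finitely supported probability vectors $\alpha$ on $F$. Consequently,
\begin{equation}\label{eq:transfer}
\bigl|\gamma_\Phi(F)^2-\gamma_\Theta(F)^2\bigr|\le\sup_{F\times F}|K_\Phi-K_\Theta|.
\end{equation}
The design problem therefore reduces to deciding which kernels can be approximated.

\subsection{Kernels of scattering networks}
A matrix is \emph{completely positive} if it equals $Y^{\mathsf T}Y$ for a matrix $Y$ with nonnegative entries. These matrices form a closed convex cone \cite{bsm}. The cone therefore contains all Gram matrices of nonnegative square-integrable functions.

Let $\KK\in\{\R_+,\R,\C\}$ be the set in which the signals take their values. For $\rho\in[0,1]$, put $\kappa_{\R_+}(\rho)=\rho$. For $\KK=\R$ and $\KK=\C$, put $\kappa_\KK(\rho)=\EE|Z||Z'|$, where $(Z,Z')$ is a real, respectively circularly symmetric, centered Gaussian pair with unit variances and correlation $\rho$. By Mehler's formula, $\kappa_\KK$ is a power series with nonnegative coefficients that sum to one. Thus
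\begin{equation}\label{eq:kappa}
\rho\le\kappa_\KK(\rho)\le\kappa_\KK(0)+(1-\kappa_\KK(0))\rho,\qquad \kappa_{\R_+}(0)=0,\quad\kappa_\R(0)=\frac2\pi,\quad\kappa_\C(0)=\frac\pi4.
\end{equation}
In the real case, $\kappa_\R(\rho)=\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$.

\begin{definition}[Admissible kernel]
Let $X$ be a shift-invariant set of finitely supported unit-norm signals $\Z\to\KK$. A function $K\colon X\times X\to\R$ is \emph{$\KK$-admissible} if
\begin{enumerate}[label=(\alph*)]
\item $K(\tau_af,\tau_ah)=K(f,h)$ and $K(f,f)=1$ for all $f,h\in X$ and $a\in\Z$;
\item the matrix $(K(f_i,f_j))_{i,j}$ is completely positive for all $f_1,\dots,f_N\in X$;
\item $K(f,h)\ge\kappa_\KK(|\ip fh|)$ for all $f,h\in X$.
\end{enumerate}
\end{definition}

We shall approximate every admissible kernel. The first layer makes the signal nonnegative. Each further layer rotates two coordinates of a nonnegative vector and takes moduli. The vector is stored in a single signal, as the coefficients of templates with disjoint supports. A convolution can carry out the rotation if the \emph{rotated} templates occupy disjoint frequency bands. We begin with the first layer.

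\begin{lemma}[First layer]\label{L:first}
Let $F\subset\KK^m$ be a finite set of unit vectors and let $\eps>0$. There are filters $\varphi_1,\dots,\varphi_k$ with finite supports in $\{0,1,\dots\}$ such that $\sum_r|\widehat{\varphi_r}|^2=1$ and
\[
\sum_r\ip{|f*\varphi_r|}{\tau_a|h*\varphi_r|}\le\kappa_\KK(|\ip{f}{\tau_ah}|)+\eps,\qquad f,h\in F,\ a\in\Z.
\]
\end{lemma}
\begin{proof}
For $\KK=\R_+$, take $k=1$ and the unit impulse. Otherwise, let $\varphi$ have independent centered $\KK$-Gaussian entries of variance $1/T$ on $\{0,\dots,T-1\}$. The value $(f*\varphi)(t)$ depends on $f$ through a window of length $T$. There are at most $T$ times $t$ at which this window contains the supports of both $f$ and $\tau_ah$, and at most $4m$ at which it cuts one of them. At all other times, one of the two convolutions vanishes. Hence
\[
\EE\ip{|f*\varphi|}{\tau_a|h*\varphi|}\le\kappa_\KK(|\ip f{\tau_ah}|)+4m/T.
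\]
Put $\eps'=\eps/4$ and fix $T\ge4m/\eps'$. Take $k-1$ independent copies of $\varphi$, each divided by $\sqrt{k-1}$. Only finitely many $a$ give a nonzero inner product, and $|\widehat\varphi|^2$ is a trigonometric polynomial of degree less than $T$ with expectation $1$. By the law of large numbers, for large $k$ there is a realization for which the desired inequalities hold with $2\eps'$ in place of $\eps$, and $|\sum_{r<k}|\widehat{\varphi_r}|^2-1|\le\eps'$. Divide these filters by $\sqrt{1+\eps'}$. The Fej\'er--Riesz theorem gives a last filter with $|\widehat{\varphi_k}|^2=1-\sum_{r<k}|\widehat{\varphi_r}|^2\le2\eps'$, and it adds at most $2\eps'$ to the inner products.
\end{proof}

The templates are obtained by sampling step functions. The \emph{profile} of a finite union $A\subset\R$ of half-open intervals with rational endpoints is $p=|A|^{-1/2}\mathbf 1_A$. For a linear combination $q$ of profiles, we put $q^T(t)=T^{-1/2}q(t/T)$, $t\in\Z$. From now on $T$ runs through the factorials, so that $\|q^T\|=\|q\|_{L^2(\R)}$ for large $T$. The next lemma is an $L^2$ form of the principle that the envelope and the spectrum of a long pulse can be prescribed independently \cite{fowle}.

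\begin{lemma}[Dispersion]\label{L:disp}
Let $u\in\ell^2(\Z)$ have unit norm and let $p$ be a profile. There are $v_T\in\ell^2(\Z)$ with $|v_T|=p^T$ and $\||\widehat{v_T}|-|\widehat u|\|_{L^2(\T)}\to0$ as $T\to\infty$.
\end{lemma}
\begin{proof}
Suppose first that $A$ is an interval and that $|\widehat u|=|J|^{-1/2}\mathbf 1_J$ for an interval $J\subset[-\frac12,\frac12)$. Let $w$ be a Schwartz function of unit norm such that $\widehat w\ge0$ is supported in $J$ and is close to $|\widehat u|$ in $L^2$. Put $\lambda=T|A|/|J|$, and choose $b\in\R$ so that $\lambda J+b$ and $TA$ have the same endpoints. The sequence
\[
z(t)=\int_J\widehat w(\omega)\,e^{-\pi i\lambda\omega^2}e^{2\pi i\omega(t-b)}\,\mathrm d\omega,\qquad t\in\Z,
\]
has unit norm and satisfies $|\widehat z|=\widehat w$. By Fresnel's formula,
\[
|z(t)|=\lambda^{-1/2}\Bigl|\int_\R w(x)\,e^{\pi ix^2/\lambda}e^{-2\pi ix(t-b)/\lambda}\,\mathrm dx\Bigr|=\lambda^{-1/2}\Bigl(\widehat w\Bigl(\frac{t-b}{\lambda}\Bigr)+o(1)\Bigr),
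\]
uniformly in $t$. Hence $\ip{|z|}{p^T}\to|J|^{-1/2}\int\widehat w$, which is as close to $1$ as we please. The sequence $v_T=p^T\ph z$ satisfies $\|v_T-z\|=\|p^T-|z|\|$, and a diagonal argument settles this case.

In general, approximate $|\widehat u|$ by a unit-norm step function $\sum_i\sqrt{\mu_i}\,|J_i|^{-1/2}\mathbf 1_{J_i}$ with disjoint intervals $J_i$ and rational $\mu_i>0$. After subdividing, we can also write $p=\sum_i\sqrt{\mu_i}\,|A_i|^{-1/2}\mathbf 1_{A_i}$ with the same $\mu_i$ and disjoint intervals $A_i$. Add the solutions for the pairs $(A_i,J_i)$ with weights $\sqrt{\mu_i}$. Their supports are disjoint, and their Fourier transforms concentrate on the disjoint sets $J_i$. The claim follows.
\end{proof}

A \emph{gate} is a map $\R_+^l\to\R_+^l$, $x\mapsto|Ox|$, with entrywise modulus. Here $O$ acts as $\left(\begin{smallmatrix}\cos\alpha&\sin\alpha\\-\sin\alpha&\cos\alpha\end{smallmatrix}\right)$ on an ordered pair of coordinates and as the identity on the others, with $0<\alpha<\pi/2$ and $\cos^2\alpha$ rational. Gates are nonexpansive, norm-preserving, and positively homogeneous.

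\begin{lemma}[Templates for a gate]\label{L:templates}
Let $O$ be the matrix of a gate and let $\delta>0$. There are profiles $p_1,\dots,p_l$ with disjoint supports, and disjoint sets $A_1,\dots,A_l\subset\R$, bounded and bounded away from zero, such that the orthonormal functions $q_j=\sum_{j'}O_{jj'}p_{j'}$ satisfy
\[
\bigl\|\widehat{q_j^T}\bigr\|_{L^2(\T\setminus T^{-1}A_j)}<\delta\qquad\text{for all $j$ and all large $T$.}
\]
\end{lemma}
\begin{proof}
We may assume that $O$ acts on the pair $(1,2)$. Let $p_1$ be the profile of $\bigcup_{0\le i<n_2}[i/n_2,(i+\cos^2\alpha)/n_2)$, and let $p_2$ be the profile of the complement of this set in $[0,1)$. For $j\ge3$, let $p_j$ be the profile of $[j,j+1/n_j)$. Then $q_1=\mathbf 1_{[0,1)}$ regardless of $n_2$. The function $q_2$ has mean zero on each interval $[i/n_2,(i+1)/n_2)$, and $q_j=p_j$ for $j\ge3$. Hence, for $j\ge2$, we have $\widehat{q_j}\to0$ locally uniformly as $n_j\to\infty$.

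We can therefore choose $0<a_0<a_1$, then $n_2$ and $a_2>a_1$, then $n_3$ and $a_3>a_2$, and so on, such that $\widehat{q_j}$ has $L^2$ norm less than $\delta$ outside $A_j=\{a_{j-1}<|\xi|\le a_j\}$. The Riemann sums $T^{-1/2}\widehat{q_j^T}(\xi/T)$ converge to $\widehat{q_j}(\xi)$ uniformly on $A_j$. Together with $\|q_j^T\|=1$, this gives the claim.
\end{proof}

\begin{theorem}[Realization of kernels]\label{thm:real}
Let $K$ be $\KK$-admissible on $X$, let $E\subset X\cap\KK^m$ be compact, and let $\eps>0$. There are a frame on $\Z$ and an $n_0\in\mathbb N$ such that, for every depth $n_0\le n_{\mathrm d}\le\infty$,
\[
\sup_{E\times E}|K_\Phi-K|\le\eps.
\]
For all sufficiently large $M$, the same bound holds for a network of depth $n_0$ on $\Z/M\Z$.
\end{theorem}
\begin{proof}
Both $K_\Phi$ and $K$ are $1$-Lipschitz in each variable. For $K$, this follows from positive semidefiniteness, (a), (c), and \eqref{eq:kappa}. It thus suffices to achieve an error of $10\eps$, for arbitrary $\eps\le1$, on an arbitrary finite set $F\subset E$.

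\emph{Step 1: Reduction to gates.} Apply Lemma~\ref{L:first} with $\eps^2$, and index the filters by $r\in\Z/k\Z$. Let all $f*\varphi_r$, $f\in F$, be supported in $[0,m')$. Choose an integer $L\ge2m'/\eps$ and put $P=L+m'$. For $f\in F$ and $0\le b<P$, define
\[
x^f(b)\coloneqq L^{-1/2}\bigl(|f*\varphi_r|(b-a)\bigr)_{r\in\Z/k\Z,\ 0\le a<L}\in\R_+^{kL}.
\]
Then $\sum_b\|x^f(b)\|^2=1$ and $\|x^f(b)\|^2\le1/L$, with equality for $m'\le b<L$. For $b$ and $b'$ in this range,
\[
L\ip{x^f(b)}{x^h(b')}=\sum_r\ip{\tau_{-b}|f*\varphi_r|}{\tau_{-b'}|h*\varphi_r|}\le K(\tau_{-b}f,\tau_{-b'}h)+\eps^2.
\]
We apply Lemma~\ref{L:fold} to these unit vectors $\sqrt L\,x^f(b)$. It provides $l\ge kL$ and a composition $\Gamma=\Gamma_n\circ\dots\circ\Gamma_1$ of gates on $\R_+^l$ such that, by (a), $|L\ip{\Gamma x^f(b)}{\Gamma x^h(b)}-K(f,h)|\le6\eps$ for $m'\le b<L$. For each of the other $2m'$ values of $b$, the inner product lies in $[0,1/L]$. Therefore
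\begin{equation}\label{eq:step1}
\Bigl|\sum_{b=0}^{P-1}\ip{\Gamma x^f(b)}{\Gamma x^h(b)}-K(f,h)\Bigr|\le7\eps,\qquad f,h\in F.
\end{equation}
The numbers $k,L,P,l,n$ are now fixed, and $\delta>0$ will be small in terms of them.

\emph{Step 2: One filter for each gate.} For $z\in\C^P$ and $v\in\ell^2(\Z)$, set $(z\otimes v)(b+Pt)=z(b)v(t)$, where $0\le b<P$ and $t\in\Z$. This signal has norm $\|z\|\|v\|$ and Fourier transform $\widehat z(\omega)\widehat v(P\omega)$.

For $1\le i\le n$, apply Lemma~\ref{L:templates} to the matrix $O_i$ of $\Gamma_i$, which gives $p_{i,j}$, $q_{i,j}$, and $A_{i,j}$. Let $p_{n+1,j}$ be the profile of $[j,j+1)$. We choose scales $T_1,\dots,T_{n+1}$ successively, each sufficiently large in terms of all earlier choices. The bands $B_i=T_i^{-1}\bigcup_jA_{i,j}$, $i\le n$, are then disjoint, and their union has measure $O(1/T_1)$. Let $x^{f,i}(b)=\Gamma_{i-1}\cdots\Gamma_1x^f(b)$, with coordinates $x^{f,i}_j\in\R_+^P$. The signal intended for layer $i$ is the unit vector
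\[
u_i^f\coloneqq\sum_{j=1}^lx_j^{f,i}\otimes p_{i,j}^{T_i}.
\]
As $O_i$ is orthogonal, we also have $u_i^f=\sum_j(O_ix^{f,i})_j\otimes q_{i,j}^{T_i}$ for $i\le n$. In particular, $\widehat{u_i^f}$ has norm at most $\sqrt l\,\delta$ outside $\{\omega\colon P\omega\in B_i\}$.

Abbreviate the Fourier transform of $q_{i,j}^{T_i}$ by $Q_j$. Since $T_{i+1}$ is large, Lemma~\ref{L:disp} gives $v_j$ with $|v_j|=p_{i+1,j}^{T_{i+1}}$ and $\||\widehat{v_j}|-|Q_j|\|<\delta$. Define $\sigma_i=\ph\widehat{v_j}/\ph Q_j$ on $T_i^{-1}A_{i,j}$, and $\sigma_i=1$ outside $B_i$. Then $\|\sigma_iQ_j-\widehat{v_j}\|\le3\delta$. Hence the multiplier $\sigma_i(P\omega)$ maps $u_i^f$ to within $3\sqrt l\,\delta$ of $\sum_j(O_ix^{f,i})_j\otimes v_j$. The $v_j$ have disjoint supports, so the modulus of this sum is exactly $u_{i+1}^f$.

\emph{Step 3: Filters for the first layer.} Partition $\T$ into $kL$ equal intervals $I_{r,a}$, and let $\Lambda=\Z/k\Z$. Since $T_1$ is large, Lemma~\ref{L:disp} gives sequences $v_{\lambda,r,a}$ with
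\[
|v_{\lambda,r,a}|=p_{1,(r,a)}^{T_1},\qquad\bigl\||\widehat{v_{\lambda,r,a}}|-\sqrt{kL}\,\mathbf 1_{I_{r+\lambda,a}}\bigr\|<\delta.
\]
Define
\[
G^0_\lambda(\omega)=\widehat{\varphi_r}(\omega)\,e^{-2\pi ia\omega}\ph\widehat{v_{\lambda,r,a}}(P\omega)\qquad\text{if }P\omega\in I_{r+\lambda,a}.
\]
For fixed $\omega$, each $r$ occurs for exactly one $\lambda$, so that $\sum_\lambda|G^0_\lambda|^2=1$. The multiplier $G_\lambda^0$ maps $f$ to within $\sqrt L\,\delta$ of
\[
(kL)^{-1/2}\sum_{r,a}\tau_a(f*\varphi_r)\otimes v_{\lambda,r,a},
\]
and the modulus of this signal is $k^{-1/2}u_1^f$.

\emph{Step 4: One frame for all layers.} Put $G_\lambda(\omega)=k^{-1/2}\sigma_i(P\omega)$ if $P\omega\in B_i$ for some $i\le n$, and $G_\lambda(\omega)=G_\lambda^0(\omega)$ otherwise. As $T_1$ is large, each $\widehat f$, $f\in F$, has norm at most $\delta$ on the set where $G^0$ was modified.

Let $\chi$ be the uniform distribution on $\{0,P,\dots,(W-1)P\}$. We choose $W$ after $T_n$ and before $T_{n+1}$. Since $\widehat\chi\to0$ almost everywhere as $W\to\infty$, we can ensure that $\|u*\chi\|\le\delta$ for the finitely many signals $u=f,u_1^f,\dots,u_n^f$. Convolution with $\chi$ acts on the second factor of $z\otimes v$ as a moving average of length $W$. For large $T_{n+1}$, we thus also have $\|u_{n+1}^f*\chi-u_{n+1}^f\|\le\delta$. Finally, set
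\[
\widehat{g_\lambda}=G_\lambda\sqrt{1-|\widehat\chi|^2},
\]
so that \eqref{eq:parseval} holds.

If two families of multipliers of pointwise $\ell^2(\Lambda)$ norm at most one agree outside a set $A$, then their outputs on $u$ differ by at most $2\|\widehat u\|_{L^2(A)}$. The factor $\sqrt{1-|\widehat\chi|^2}$ changes the output by at most $\|u*\chi\|$. With $u_0^f=f$, Steps 2 and 3 therefore give
\[
\bigl\|Uu_i^f-(k^{-1/2}u_{i+1}^f)_{\lambda\in\Lambda}\bigr\|\le6\sqrt l\,\delta,\qquad0\le i\le n.
\]
Put $n_0=n+1$. The operator $U$ is nonexpansive and positively homogeneous. By induction, $(U^{n_0}f)*\chi$ is within $7n_0\sqrt l\,\delta$ of the family consisting of $k^{n_0}$ copies of $k^{-n_0/2}u_{n_0}^f$.

\emph{Step 5: Conclusion.} The map $(G_\lambda)_\lambda$ takes values in the unit sphere of $\C^k$, which is connected. It is therefore a limit in measure of smooth sphere-valued maps. The first $n_0$ layers depend continuously on the multipliers under bounded convergence in measure. We may thus assume that $G_\lambda$ is smooth, at the price of replacing $7n_0$ by $8n_0$. The function $\sqrt{1-|\widehat\chi|^2}$ is the modulus of a trigonometric polynomial. Hence $\widehat{g_\lambda}$ is Lipschitz and $g_\lambda\in\ell^1$.

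The output of layer $n_0$ has norm at least $1-8n_0\sqrt l\,\delta$, and $\|\Phi(f)\|\le1$. The outputs of all other layers thus have total squared norm at most $16n_0\sqrt l\,\delta$. For small $\delta$, it follows that $K_\Phi(f,h)$ is within $\eps$ of $\ip{u_{n_0}^f}{u_{n_0}^h}$, at every depth $n_{\mathrm d}\ge n_0$. This inner product is the sum in \eqref{eq:step1}, which proves the assertion on $\Z$.

Periodizing the filters samples their Fourier transforms and so yields a frame on $\Z/M\Z$. At depth $n_0$, truncating the $\ell^1$ filters to a long finite interval changes both networks arbitrarily little, uniformly in $M$. For truncated filters and large $M$, the two kernels on $F$ coincide. This proves the assertion on $\Z/M\Z$.
\end{proof}

\begin{corollary}[Characterization on nonnegative signals]\label{cor:char}
Let $X$ be a shift-invariant set of finitely supported, nonnegative, unit-norm signals on $\Z$. A function $K\colon X\times X\to\R$ can be approximated on every finite set by kernels of infinite-depth scattering networks if and only if it is $\R_+$-admissible.
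\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:real} after a shift of the finite set. Conversely, on $X$ an infinite-depth network commutes with shifts and has nonnegative unit-norm outputs, which gives (a) and (b). Nonexpansiveness then gives (c). All three conditions pass to pointwise limits.
\end{proof}

\begin{remark}
The proof of necessity applies to every nonexpansive, norm-preserving, shift-covariant map with nonnegative outputs. This includes networks with layer-dependent frames and with unitary mixing of the channels between the moduli. Learned channel mixing improves scattering networks considerably in practice \cite{gzm}. By Corollary~\ref{cor:char}, on nonnegative signals such unitary mixing does not enlarge the closure of the set of kernels.
\end{remark}

\subsection{Two given classes}
We first allow the frame to depend on the labels. Let $E_+,E_-\subset\KK^m$ be nonempty compact sets of unit-norm signals, and let $\gamma_\Phi(E_+,E_-)$ be the margin of the labeled set that they form. The distance between their orbits under shifts and global phase changes is
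\[
\Delta\coloneqq\min\bigl\{\|f-c\,\tau_ah\|\colon f\in E_+,\ h\in E_-,\ a\in\Z,\ |c|=1\bigr\}.
\]
In this subsection and the next, suprema over $\Phi$ extend over all scattering networks of finite depth on $\Z/M\Z$, $M\ge m$.

\begin{theorem}[Sharp margins]\label{thm:two}
For all such classes,
\[
\sup_\Phi\gamma_\Phi(E_+,E_-)\ge\sqrt{1-\kappa_\KK(0)}\;\frac\Delta2.
\]
For each $\KK\in\{\R_+,\R,\C\}$, the factor $\sqrt{1-\kappa_\KK(0)}$ is the largest one that is valid for all $m$ and all classes.
\end{theorem}
\begin{proof}
Write $\kappa_0=\kappa_\KK(0)$ and $\Delta^2=2-2\cos\alpha$ with $\alpha\in[0,\pi/2]$. On the set of all finitely supported $\KK$-valued unit-norm signals, define
\[
\vartheta(f)=\min\Bigl\{\alpha,\inf_{h\in E_+,\,a\in\Z}\arccos|\ip f{\tau_ah}|\Bigr\},\qquad\Theta=\bigl(\sqrt{\kappa_0},\ \sqrt{1-\kappa_0}\cos\vartheta,\ \sqrt{1-\kappa_0}\sin\vartheta\bigr).
\]
The map $\Theta$ is shift-invariant and takes nonnegative unit-norm values. The angle $\arccos|\ip fh|$ obeys the triangle inequality, so $\cos(\vartheta(f)-\vartheta(h))\ge|\ip fh|$. By \eqref{eq:kappa}, $K_\Theta$ is $\KK$-admissible. The two classes are mapped to two unit vectors at distance $\sqrt{1-\kappa_0}\,\Delta$, and their margin is half this distance. Theorem~\ref{thm:real} and \eqref{eq:transfer} give the inequality.

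Every nonexpansive map has margin at most $\frac12\dist(E_+,E_-)$. Two single signals at their best relative shift thus show sharpness for $\R_+$.

Let $\KK\in\{\R,\C\}$ and $\eps\in(0,1)$. Let each class consist of $m^2$ independent uniform points on the unit sphere of $\KK^m$, together with their negatives. Write $\operatorname{av}$ for the average over a class. With probability tending to one as $m\to\infty$, we have $\Delta^2\ge2-2\eps$, and both classes satisfy
\begin{equation}\label{eq:empirical}
\operatorname{av}|\ip fv|^2\le\frac{1+\eps}{m}\|v\|^2,\qquad\operatorname{av}|\ip fv|\ge(1-\eps)\sqrt{\frac{\kappa_0}m}\,\|v\|,\qquad v\in\C^m.
\end{equation}
Indeed, the bound on $\Delta$ is a union bound over $O(m^5)$ correlations, each of which exceeds $\eps$ with exponentially small probability. The first inequality in \eqref{eq:empirical} is the standard estimate for sample covariances \cite[Theorem~4.6.1]{vershynin}. For the second, comparison with a Gaussian vector gives $\EE|\ip fv|\ge\sqrt{\kappa_0/m}\,\|v\|$. Symmetrization and contraction, applied inside the identity $|z|=\frac14\int_0^{2\pi}|\Re(e^{i\phi}z)|\,\mathrm d\phi$, bound the expected maximal deviation over unit vectors $v$ by $O(1/m)$.

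Now consider any network. The entries of $Uf$ have the form $|\ip f{v_{\lambda,t}}|$, where $\sum_{\lambda,t}\|v_{\lambda,t}\|^2\le m$. By \eqref{eq:empirical}, the average of $\|Uf-Uh\|^2$ over $E_+\times E_-$ is at most $2(1-\kappa_0+3\eps)$. Fix a pair $(f,h)$ that satisfies this bound. The vector $\frac12(\Phi(f)+\Phi(-f))$ equals $\Phi(f)$ with the output of layer zero replaced by $0$, and is therefore a nonexpansive function of $Uf$. By \eqref{eq:margin},
\[
\gamma_\Phi(E_+,E_-)\le\tfrac12\|Uf-Uh\|\le\sqrt{\frac{1-\kappa_0+3\eps}{1-\eps}}\;\frac\Delta2.
\]
Letting $\eps\to0$ proves sharpness.
\end{proof}

For nonnegative classes that cannot be brought closer by a shift, the optimal margin is thus exactly $\frac12\dist(E_+,E_-)$, however intricately the classes are interlaced.

\subsection{Rectifiable sets}
We return to frames chosen without knowledge of the labels. Scattering networks are positively homogeneous, and all outputs beyond layer zero are even. We therefore consider unit-norm signals, and we call $E\subset\R^m$ \emph{registered} if $f=\pm\tau_ah$ with $f,h\in E$ can hold only for $a=0$ and the positive sign. This is the case, for example, if $f(0)>0$ for all $f\in E$.

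The loss in Theorem~\ref{thm:two} is caused by distant pairs of signals. At small margins only nearby pairs matter, and for these the real modulus is asymptotically lossless.

\begin{theorem}[Optimal capacity of scattering networks]\label{thm:main}
Let $E\subset\R^m$ be a registered set of unit-norm signals that satisfies Assumption~\ref{ass}. Then, with $c_s$ from \eqref{eq:bs},
\[
\lim_{\gamma\to0}\gamma^{\frac{2s}{s+2}}\sup_{\Phi}\SC_\gamma(\Phi)=\lim_{\gamma\to0}\gamma^{\frac{2s}{s+2}}\sup_{\Theta\text{ nonexpansive}}\SC_\gamma(\Theta)=c_s\,\Hs(E)^{\frac2{s+2}}.
\]
\end{theorem}
\begin{proof}
Scattering networks are nonexpansive. In view of Theorem~\ref{thm:law}, only the lower bound for scattering networks remains to be shown.

Fix $\theta\in(0,1)$. The function $\kappa_\R$ is strictly increasing, with $\kappa_\R(1)=\kappa_\R'(1)=1$. Hence there is a $\rho_0<1$ with $\kappa_\R(\rho)\le1-\theta^2(1-\rho)$ for $\rho\ge\rho_0$. The set $E$ is compact and registered, and $\ip f{\tau_ah}=0$ for $|a|\ge m$. After increasing $\rho_0$, we may therefore assume that $|\ip f{\tau_ah}|\ge\rho_0$ with $f,h\in E$ implies $a=0$ and $\ip fh>0$.

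Let $\gamma'=\gamma/\theta^3$, let $\Theta=\Theta^{\gamma'}$ be the map from Theorem~\ref{thm:law}, and put $\eta=\sup_E\|\Theta\|$. For small $\gamma$, we have $1-2\eta^2\ge\kappa_\R(\rho_0)$ and $e^{-\eta^2/2}\ge\theta$. On the disjoint union $X=\bigcup_a\tau_aE$, define
\[
K(\tau_af,\tau_bh)\coloneqq\exp\bigl(-\tfrac12\theta^2\|\Theta(f)-\Theta(h)\|^2\bigr),\qquad f,h\in E.
\]
We check that $K$ is $\R$-admissible. Condition (a) is clear. On finitely many points, a Gaussian kernel is the Gram matrix of translates of a Gaussian function on a finite-dimensional space, which gives (b). For (c), let $\rho=|\ip{\tau_af}{\tau_bh}|$. If $\rho<\rho_0$, then $K\ge1-2\eta^2\ge\kappa_\R(\rho)$. If $\rho\ge\rho_0$, then $\rho=\ip fh$, and
\[
K\ge1-\tfrac12\theta^2\|f-h\|^2=1-\theta^2(1-\rho)\ge\kappa_\R(\rho).
\]

Expanding $\exp(\theta^2\ip{\Theta(f)}{\Theta(h)})$ in a power series shows that, on $E$, $K$ is the kernel of a feature extractor that has $\theta e^{-\theta^2\|\Theta\|^2/2}\Theta$ as an orthogonal component. Every labeled set with margin at least $\gamma'$ under $\Theta$ thus has margin at least $\theta^2\gamma'=\gamma/\theta$ under this feature extractor. Apply Theorem~\ref{thm:real} with $\eps=\gamma^2(\theta^{-2}-1)$. By \eqref{eq:transfer}, the resulting network $\Phi$ gives all these labeled sets margin at least $\gamma$. Consequently,
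\[
\SC_\gamma(\Phi)\ge\SC_{\gamma'}(\Theta)\ge\theta N(\gamma/\theta^3)\ge\theta^7N(\gamma).
\]
Since $\theta<1$ was arbitrary, the theorem follows.
\end{proof}

The proofs also say how the geometry of the data enters a nearly optimal design. The relevant length is the spacing of a sample at capacity, which is of order $\gamma^{2/(s+2)}$. At a large fixed multiple of this length, the network reproduces one local feature extractor along all charts of the dataset. That local extractor depends only on $s$ and the desired accuracy. Neither the curvature of the dataset nor its ambient dimension affects the leading order of the resulting capacity.

\appendix
\section{Folding in the nonnegative orthant}\label{app}
The following lemma is a counterpart, without biases and within the nonnegative orthant, of the density theorems in \cite{goujon,mfs}. Its proof uses the leapfrog path from the theory of contractions \cite{bc} and the sum-and-difference operation of Haar scattering \cite{ccm}. Vectors are identified with their extensions by zeros.

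\begin{lemma}\label{L:fold}
Let $x_1,\dots,x_N\in\R_+^k$ be unit vectors and let $\eps\in(0,1]$. Let $K$ be a completely positive $N\times N$ matrix with unit diagonal such that $\ip{x_i}{x_j}\le K_{ij}+\eps^2$ for all $i,j$. Then there are an $l\ge k$ and a composition $\Gamma$ of gates on $\R_+^l$ with $|\ip{\Gamma x_i}{\Gamma x_j}-K_{ij}|\le6\eps$ for all $i,j$.
\end{lemma}
\begin{proof}
For nonnegative matrices $X,Y$ with $N$ columns, write $X\rightsquigarrow Y$ if $\inf_\Gamma\|\Gamma X-Y\|=0$. Here $\Gamma$ ranges over compositions of gates in any dimension, acting on the columns, and the norm is the Frobenius norm. Since gates are nonexpansive, this relation is transitive, and it is preserved under simultaneous limits in $X$ and $Y$. Rotations by arbitrary angles in $[-\pi/2,\pi/2]$, followed by the modulus, are limits of gates and may therefore be used as well. In particular, rows may be permuted.

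We first show that
\begin{equation}\label{eq:samegram}
X^{\mathsf T}X=Y^{\mathsf T}Y\quad\Longrightarrow\quad X\rightsquigarrow Y.
\end{equation}
Pad $X$ and $Y$ to the same size and append the row $(\delta,\dots,\delta)$ to both. Then rotate this row into each of the other rows by an angle so small that it stays positive. The Gram matrices remain equal, and the matrices change arbitrarily little. We may thus assume that all entries of $X$ and $Y$ are positive.

Write $Y=QX$ with $Q$ orthogonal, and put
\[
S=\begin{pmatrix}0&-Q^{\mathsf T}\\Q&0\end{pmatrix},\qquad Z_\phi=e^{\phi S}\begin{pmatrix}X\\0\end{pmatrix}=\begin{pmatrix}\cos\phi\;X\\\sin\phi\;Y\end{pmatrix}.
\]
For $\phi\in[\delta,\pi/2-\delta]$, the entries of $Z_\phi$ are bounded below by a positive number. The skew-symmetric matrix $S$ is a linear combination of generators of rotations in coordinate planes. The Lie product formula gives sequences of small such rotations whose partial products, applied to $Z_\delta$, follow the path $Z_\phi$ with arbitrarily small uniform error. All entries then stay positive, so the moduli have no effect. Hence $Z_\delta\rightsquigarrow Z_{\pi/2-\delta}$. Letting $\delta\to0$ and permuting rows proves \eqref{eq:samegram}.

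By \eqref{eq:samegram}, we may regard $\rightsquigarrow$ as a relation between completely positive matrices. Let $J$ be the all-ones matrix, and set
\[
G_0=(\ip{x_i}{x_j})_{i,j}+\eps^2I,\qquad G_1=K+\eps^2J,\qquad G_t=(1-t)G_0+tG_1.
\]
Each $G_t$, $t\in[0,1]$, is completely positive. The matrix $D=(G_1-G_0)/n$ has nonnegative entries and zero diagonal. Choose $n$ so large that its row sums are at most $\eps^2$.

For $t\le1-1/n$, factor $G_t+\eps^2I$ by stacking a nonnegative factor of $G_t$, the rows $\sqrt{D_{ij}}\,e_i^{\mathsf T}$ for all ordered pairs $i\ne j$, and a nonnegative diagonal matrix that accounts for the rest of $\eps^2I$. The gate with angle $\pi/4$ turns the rows for $(i,j)$ and $(j,i)$ into two copies of $\sqrt{D_{ij}/2}\,(e_i+e_j)^{\mathsf T}$. This adds $D_{ij}(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T})$ to the Gram matrix. Doing so for all $i<j$ gives $G_t+\eps^2I\rightsquigarrow G_{t+1/n}+\eps^2I$, and hence $G_0+\eps^2I\rightsquigarrow G_1+\eps^2I$.

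The vectors $x_i'=(x_i,\sqrt2\,\eps e_i)$ have Gram matrix $G_0+\eps^2I$. There is thus a $\Gamma$ with $|\ip{\Gamma x_i'}{\Gamma x_j'}-K_{ij}|\le2\eps^2+\eps/10$. Finally, $\|\Gamma x_i'-\Gamma x_i\|\le\sqrt2\,\eps$, $\|\Gamma x_i\|=1$, and $\|\Gamma x_i'\|\le\sqrt3$. Replacing $x_i'$ and $x_j'$ by $x_i$ and $x_j$ therefore changes the inner product by at most $\sqrt2(1+\sqrt3)\eps<3.9\,\eps$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{alg} C.~Anil, J.~Lucas, and R.~Grosse, ``Sorting out Lipschitz function approximation,'' in \emph{Proc. ICML}, 2019.
\bibitem{bsm} A.~Berman and N.~Shaked-Monderer, \emph{Completely Positive Matrices}. World Scientific, 2003.
\bibitem{bc} K.~Bezdek and R.~Connelly, ``Pushing disks apart: the Kneser--Poulsen conjecture in the plane,'' \emph{J. Reine Angew. Math.}, vol.~553, pp.~221--236, 2002.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
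\bibitem{ccm} X.~Cheng, X.~Chen, and S.~Mallat, ``Deep Haar scattering networks,'' \emph{Inf. Inference}, vol.~5, pp.~105--133, 2016.
\bibitem{cover} T.~M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Trans. Electron. Comput.}, vol.~EC-14, pp.~326--334, 1965.
\bibitem{federer} H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{fowle} E.~N. Fowle, ``The design of FM pulse compression signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, pp.~61--67, 1964.
\bibitem{gardner} E.~Gardner, ``The space of interactions in neural network models,'' \emph{J. Phys. A}, vol.~21, pp.~257--270, 1988.
\bibitem{goujon} A.~Goujon, ``Universality of certifiably 1-Lipschitz ReLU networks,'' arXiv:2611.37762, 2026.
\bibitem{gzm} F.~Guth, J.~Zarka, and S.~Mallat, ``Phase collapse in neural networks,'' in \emph{Proc. ICLR}, 2022.
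\bibitem{hb-scat} K.~H\"aberle and H.~B\"olcskei, ``Separation capacity of scattering networks,'' arXiv:2606.30822, 2026.
\bibitem{hb-count} K.~H\"aberle and H.~B\"olcskei, ``Function-counting theory for low-dimensional data structures,'' arXiv:2607.01010, 2026.
\bibitem{hb-low} K.~H\"aberle and H.~B\"olcskei, ``Separation capacity of scattering networks on low-dimensional datasets,'' arXiv:2607.06048, 2026.
\bibitem{hs} D.~P. Hardin and E.~B. Saff, ``Minimal Riesz energy point configurations for rectifiable $d$-dimensional manifolds,'' \emph{Adv. Math.}, vol.~193, pp.~174--204, 2005.
\bibitem{lp} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{mallat} S.~Mallat, ``Group invariant scattering,'' \emph{Comm. Pure Appl. Math.}, vol.~65, pp.~1331--1398, 2012.
\bibitem{mfs} D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb, ``Universal approximation by 1-Lipschitz networks: the vector-valued case,'' arXiv:2612.03560, 2026.
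\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wb} T.~Wiatowski and H.~B\"olcskei, ``A mathematical theory of deep convolutional neural networks for feature extraction,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, pp.~1845--1866, 2018.
\bibitem{xxx} Y.~Xia, Z.~Xu, and Z.~Xu, ``Stability in phase retrieval: characterizing condition numbers and the optimal vector set,'' arXiv:2404.07515, 2024.
\bibitem{yukich} J.~E. Yukich, \emph{Probability Theory of Classical Euclidean Optimization Problems}. Springer, 1998.
\end{thebibliography}

\end{document}
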